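# Exponential inequalities for typical VLMC, with constants independent of the tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known exponential bounds for the word counts of a Variable Length Markov Chain deteriorate with the height of its context tree, or require a fast continuity rate. We show that this loss is exceptional. Take any context tree over a finite alphabet, finite or infinite. Choose the transition probabilities of its leaves independently, with a common mean and bounded below by $\rho>0$, and use the mean on infinite branches. Almost surely there is exactly one stationary chain. With probability at least $1-\varepsilon$, the counts of all words satisfy Bernstein's inequality for independent trials, up to constants that depend only on the alphabet size, $\rho$ and $\varepsilon$. This gives error bounds for the algorithm Context with no mixing coefficient and, for finite trees, a spectral gap bound independent of the tree. The same results hold for any continuous kernel bounded below by $\rho$, after a uniformly random relabelling of the tree of pasts.

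**Mathematics Subject Classification.** 62M05, 60G10, 60E15, 60K37.

**Keywords and phrases.** Variable Length Markov Chain, context tree, algorithm Context, random environment, $g$-measure.

## 1. Introduction

Rissanen's algorithm Context [13] estimates the tree of a Variable Length Markov Chain (VLMC) by comparing empirical transition probabilities. Its rate of convergence is therefore governed by the fluctuations of word counts.

Galves, Maume-Deschamps and Schmitt [9] gave exponential bounds for these fluctuations, and for the probability of selecting a wrong tree, when the tree is finite and the transition probabilities are positive. Their exponent is proportional to $\beta p_{\min}^2$. Here $p_{\min}$ is the least probability of a context, and $\beta=1-(1-\theta^h)^{1/h}$, where $h$ is the height and $\theta<1$ is Dobrushin's coefficient. The factor $\beta$, which is the price of dependence, is exponentially small in $h$.

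Galves and Leonardi [8] treated unbounded trees under a summable continuity rate. Chazottes, Gallo and Takahashi [5] proved Gaussian concentration under summability conditions on the oscillations or variations of the kernel. Mixing is not needed for the overestimation bound of Garivier and Leonardi [10]. Nor is it needed for Skórski's bounds [15] on the transition estimates of binary chains with bias below $3/10$. These two results use the fact that the symbols following a context are independent, which fails at the internal nodes of the tree.

Some loss is unavoidable in the worst case. A chain that tends to repeat the majority of its last $h$ symbols stays in one of two phases for a time exponential in $h$ (see [15]). With unbounded memory, even uniqueness of the stationary law can fail, as Bramson and Kalikow showed [3]. For positive kernels, uniqueness holds when the continuity rate is square summable [11], and the exponent 2 cannot be increased [1]. For infinite trees, the criteria of [4, 7] restrict the growth of the tree or the lengths of the contexts, or involve its combinatorial structure.

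We ask what dependence costs for a *typical* choice of transition probabilities. For the random models described in the abstract, it costs only a constant factor. With probability $1-\varepsilon$, every word $w$ satisfies
$$\mathbb P\big(|N_n(w)-np(w)|>t\big)\le C\exp\Big(-\frac{c\,t^2}{np(w)+t}\Big),$$
with $c$ and $C$ independent of the word and of the tree. We assume a positive lower bound on the transition probabilities, as in [9], but nothing about the height, shape or growth of the tree, or about a continuity rate. We also obtain almost sure uniqueness. In particular, the phase transition of [3] disappears under almost every relabelling of the tree of pasts, although relabelling preserves the continuity rate.

Rapid mixing is known for sparse Markov chains on random graphs [2, 6]. Here the graph is fixed. Short contexts are revisited constantly, and contexts of all lengths may coexist. We expand the chain according to the times at which its memory is erased. A term survives averaging only if almost all of the trajectory consists of repeated blocks, and such trajectories are exponentially unlikely. We count them with pointers, as in Lempel–Ziv coding [16]. Doeblin's splitting then gives a renewal equation, to which we apply a perturbation argument in the manner of Nagaev [12].

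Section 2 contains the definitions and statements. Section 3 establishes an expansion for the generating function of a word count, and Section 4 deduces the main theorem and its corollaries.

## 2. Definitions and results

Let $A$ be an alphabet of size $2\le d<\infty$, and let $A^*$ be the set of finite strings, including the empty string $\emptyset$. The most recent symbol is written on the right.

A *kernel* $g$ assigns a probability $g(\cdot|u)$ on $A$ to every $u\in A^*$. For $x\in A^*$, let $\mathbb P_x$ be the law of the chain in which $X_{i+1}$ has conditional law $g(\cdot|xX_1^i)$.

We call $g$ *convergent* if $g(\cdot|x):=\lim_k g(\cdot|x_{-k}^{-1})$ exists for every infinite past $x$. A stationary process is *compatible* with such a kernel if this limit is the conditional law of $X_0$ given $X_{-\infty}^{-1}=x$.

Our kernel is random. Its law and expectation are written $\mathbf P$ and $\mathbf E$, while $\mathbb P$ and $\mathbb E$ refer to the chain for a fixed kernel. Let $\mathcal G_u$ be generated by the vectors $g(\cdot|u')$ for which $u$ is not a proper suffix of $u'$. We make two assumptions throughout.

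**Positivity Assumption.** There is a constant $\rho>0$ such that $g(a|u)\ge\rho$ for all $a$ and $u$.

**Centering Assumption.** There is an integer $h_0\ge0$ such that
$$\mathbf E[g(a|vu)\mid\mathcal G_u]=g(a|u)\qquad\text{for all } a\in A,\ v\in A^*,\ |u|\ge h_0. \tag{2.1}$$

**Example A (independent leaves).** Let $\tau$ be any finite or infinite set of strings, none of which is a proper suffix of another. Let $(p_v)_{v\in\tau}$ be independent probability vectors with entries at least $\rho$ and common mean $\bar p$. Put $g(\cdot|u)=p_v$ if $u$ ends with $v\in\tau$, and $g(\cdot|u)=\bar p$ if $u$ has no suffix in $\tau$.

In the first case $g(\cdot|v'u)=g(\cdot|u)$ for all $v'$. In the second, $g(\cdot|v'u)$ is independent of $\mathcal G_u$ and has mean $\bar p$. Thus (2.1) holds with $h_0=0$. The kernel is convergent, and equals $\bar p$ on infinite branches.

**Example B (relabelling).** Let $g^\circ\ge\rho$ be any continuous kernel on infinite pasts, for instance that of a finite probabilistic tree. Let $g^\circ(\cdot|u)$ be its uniform average over the pasts ending with $u$. Take independent uniform permutations $(\pi_u)_{u\in A^*}$ of $A$, and define
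$$\vartheta(\emptyset)=\emptyset,\qquad \vartheta(bu)=\pi_u(b)\vartheta(u),\qquad g(\cdot|u)=g^\circ(\cdot|\vartheta(u)).$$
Given the permutations attached to the strings that do not end with $u$, the string $\vartheta(vu)$ is a uniform extension of $\vartheta(u)$. Hence (2.1) holds with $h_0=0$. The limit kernel $g^\circ(\cdot|\vartheta(x))$ has exactly the continuity rate of $g^\circ$.

**Example C (hierarchical models).** Fix the first $h_0$ levels arbitrarily. Below them, draw the vector of each node conditionally independently, with mean equal to the vector of its parent, keeping all entries at least $\rho$. Drawing with no noise gives every positive VLMC of height at most $h_0$.

For a stationary law $\mathbb P$, write $p(w)=\mathbb P(X_1^{|w|}=w)$ and $p(a|w)=p(wa)/p(w)$. For nonempty $w$, let
$$N_n(w)=\sum_{i=1}^n\mathbf 1\{X_{i-|w|+1}^i=w\}.$$
A finite tree is *complete* if every infinite past has a suffix in it. Our main result follows.

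**Theorem 2.1.** *Assume positivity and centering.*

*(i) $\mathbf P$-almost surely, the finite-dimensional laws of $(X_{s+i})_i$ under $\mathbb P_\emptyset$ converge, as $s\to\infty$, to those of a stationary law $\mathbb P$. If $g$ is convergent, $\mathbb P$ is the unique stationary law compatible with $g$.*

*For every $\varepsilon>0$ there are $c,C>0$, depending only on $d,\rho,h_0,\varepsilon$, with the following properties.*

*(ii) With $\mathbf P$-probability at least $1-\varepsilon$, for all nonempty strings $w$, all $n\ge1$ and all $t>0$,*
$$\mathbb P\big(|N_n(w)-np(w)|>t\big)\le C\exp\Big(-\frac{c\,t^2}{np(w)+t}\Big). \tag{2.2}$$

*(iii) Suppose there is a nonrandom finite complete tree $\tau$ such that $g(\cdot|uv)=g(\cdot|v)$ for all $v\in\tau$ and $u\in A^*$. With $\mathbf P$-probability at least $1-\varepsilon$, for all pasts $x$, all $n\ge0$ and all events $B$,*
$$\big|\mathbb P(X_{n+1}^\infty\in B\mid X_{-\infty}^0=x)-\mathbb P(X_1^\infty\in B)\big|\le C|\tau|e^{-cn}. \tag{2.3}$$
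*In particular, the associated finite-order transition matrix has, apart from the simple eigenvalue 1, only eigenvalues of modulus at most $e^{-c}$.*

The term $t$ in the denominator of (2.2) is necessary even for independent symbols. Indeed, a very rare word appears with probability at least $p(w)$, which exceeds any purely Gaussian bound with variance of order $np(w)$.

We apply the theorem to the algorithm Context with the gain function of [9]. Define
$$\hat p_n(a|w)=\frac{N_n(wa)+1}{\sum_bN_n(wb)+d},\qquad \Delta_n(w)=\max_{a,b\in A}|\hat p_n(a|w)-\hat p_n(a|bw)|.$$
Let $\hat\tau_n(\ell,\delta)$ be the complete tree whose internal nodes are the suffixes of the strings $w$ with $|w|<\ell$ and $\Delta_n(w)>\delta$. It is computed from $X_{1-\ell}^n$. Define $\Delta(w)$ and $\tau(\ell,\delta)$ in the same way from $p$. Trees are ordered by inclusion of their internal nodes.

**Corollary 2.2.** *On the event of Theorem 2.1(ii), after changing $c$ and $C$, we have for all $w$, $n$ and $0<\eta\le1$,*
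$$\mathbb P\Big(\max_a|\hat p_n(a|w)-p(a|w)|>\eta/2\Big)\le Ce^{-cnp(w)\eta^2}. \tag{2.4}$$
*Consequently, for all $\ell\ge1$ and $\delta\ge\eta$,*
$$\mathbb P\big(\tau(\ell,\delta+\eta)\le\hat\tau_n(\ell,\delta)\le\tau(\ell,\delta-\eta)\big)\ge1-C\sum_{|w|\le\ell}e^{-cnp(w)\eta^2}. \tag{2.5}$$
*Suppose the chain has a nontrivial minimal tree $\tau$ of height at most $\ell$. Let $\Delta_{\min}>0$ be the least value of $\Delta$ at an internal node whose children are all leaves. If $0<\delta<\Delta_{\min}$ and $\eta=\frac12\min(\delta,\Delta_{\min}-\delta)$, the event in (2.5) is $\{\hat\tau_n(\ell,\delta)=\tau\}$.*

The exponent in (2.4) has the same order as for $np(w)$ independent draws, whether or not $w$ is a context.

**Corollary 2.3.** *In Example A there is almost surely exactly one compatible stationary chain, whatever the tree. For every continuous kernel $g^\circ\ge\rho$ and almost every relabelling $\vartheta$, the kernel $g^\circ(\cdot|\vartheta(x))$ has exactly one compatible stationary chain.*

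If the infinite branches in Example A are countable, the vectors assigned to them are immaterial, provided their entries are at least $\rho$. The reason is that the law of the past has no atoms.

To state the expansion behind these results, put $\kappa=1-\rho/2$. Call a nonempty string $w$ *sparse* if it has no period smaller than $|w|/2$. Its occurrences are then at least $|w|/2$ apart. Set
$$R_w=\kappa^{-|w|/16}\ \text{ if $w$ is sparse},\qquad R_w=1\ \text{ otherwise}.$$

A *suffix rule* $\varphi$ is given by a nonrandom set of strings: $\varphi(x)$ is the shortest suffix of $x$ in that set, or $x$ itself if there is none. The rule $\varphi_k$ given by $A^k$ keeps the last $k$ symbols. Under $\mathbb P_x$, let $N_{s,n}(w)$ count the times $s<i\le s+n$ at which $xX_1^i$ ends with $w$.

**Theorem 2.4.** *Assume positivity and centering, and let $\varepsilon>0$. There are constants $\eta\in(0,\frac12]$, $r_0\in(1,\frac32]$ and $C$, depending only on $d,\rho,h_0,\varepsilon$, an event $\Omega$ with $\mathbf P(\Omega)\ge1-\varepsilon/2$, and random variables $M(x,\varphi)$ of mean at most $C\kappa^{-|x|}$, such that the following holds on $\Omega$.*

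*For every nonempty $w$ there is an analytic function $z_w$ on $|y|\le\eta$, real for real $y$, with $z_w(0)=1$ and $|z_w-1|\le(r_0-1)/2$. For all $s,n\ge0$ and $f\in\ell^2(A^*)$,*
$$\Big|\mathbb E_x\big[(1+R_wy)^{N_{s,n}(w)}f(\varphi(xX_1^{s+n}))\big]-b(y)z_w(y)^{-n}\Big|\le M(x,\varphi)\|f\|_2\,r_0^{-n}. \tag{2.6}$$
*Here $b$ is analytic, does not depend on $n$, and satisfies $|b|\le M(x,\varphi)\|f\|_2$.*

*The value $b(0)$ does not depend on $x$ or $s$. For $y=0$, one can replace $M(x,\varphi)$ by a variable $M^0(x,\varphi)$ of mean at most $C$.*

## 3. Proof of Theorem 2.4

We use the following operators on functions on $A^*$:
$$PF(x)=\sum_ag(a|x)F(xa),\qquad UF(x)=\frac1d\sum_aF(xa),\qquad V=\frac{P-\rho U}{1-\rho},$$
$$H^0_wF(x)=\sum_ag(a|x)\mathbf 1\{xa\text{ ends with }w\}F(xa),\qquad H_w=R_wH_w^0,\qquad \Pi_kF=F\circ\varphi_k.$$
The Markov kernels $P,U,V$ give each symbol probability at least $\rho/2$, hence at most $\kappa$. The operator $\Pi_k$ erases all but the last $k$ symbols from memory. Measures act on the left. For a finitely supported signed measure $\nu$, put
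$$\|\nu\|_\varphi=\Big(\sum_v\nu(\varphi^{-1}v)^2\Big)^{1/2}.$$

The first lemma is the only place where centering is used.

**Lemma 3.1.** *Fix strings $x,w$, a suffix rule $\varphi$, and $K_1,\dots,K_T\in\{U,V,H_w^0\}$. Let $B_1,\dots,B_q$ be disjoint nonempty intervals of $\{1,\dots,T\}$, with right endpoints $s_1<\dots<s_q$. Let $m$ be the total length of those with $|B_j|\ge h_0$. Obtain $\Psi$ from $K_1\cdots K_T$ by inserting $I-\Pi_{|B_j|}$ after $K_{s_j}$ for each $j$. Then, for every integer $r\ge1$,*
$$\big(\mathbf E\|\delta_x\Psi\|_\varphi^{2r}\big)^{1/2r}\le(18rT)^q\kappa^{m/2}.$$

*Proof.* Expand $\Psi$ over the sets $S\subset\{1,\dots,q\}$ at which an erasure is chosen, with sign $(-1)^{|S|}$. For a path $\omega\in A^T$, the *memory* at time $i$ is the part of $x\omega_1^i$ starting at the beginning of the last block $B_j$ with $j\in S$ and $s_j\le i$. If there is no such block, it is all of $x\omega_1^i$.

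Thus $\|\delta_x\Psi\|_\varphi^{2r}$ is a signed sum over $2r$ paths $\omega^\alpha$ and $2r$ sets $S^\alpha$. Each term is a product of one-step weights, multiplied by the indicator that paths $2\alpha-1$ and $2\alpha$ have final memories with the same image under $\varphi$, for every $\alpha\le r$.

Fix the paths. Say that $(\alpha,j)$ is *copied* if the string $\omega^\alpha(B_j)$ also occurs in one of the following places:

- at a different place in one of the strings $x\omega^{\alpha'}$, ending at a time in $[-T,T]$;
- in $w$, ending at most $T$ symbols before the end of $w$.

There are at most $(2r+1)(2T+1)\le9rT$ such places.

*Cancellation.* Suppose that $|B_j|\ge h_0$ and $(\alpha,j)$ is not copied. We claim that adding $j$ to $S^\alpha$ changes only the sign of the expected term.

Adding $j$ affects the memories of path $\alpha$ from time $s_j$ until the next erasure. At such a time $i$, it replaces a memory $vu_i$ by $u_i$, where $u_i$ runs from the beginning of $B_j$ to time $i$. We check the three kinds of factors.

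First, an indicator in $H_w^0$ can change only if $w$ ends with a string that starts at the beginning of $B_j$ and runs to the current time. That would make $(\alpha,j)$ copied.

Second, if $\varphi(vu_T)\ne\varphi(u_T)$, then both strings end with $u_T$. Neither can equal a suffix of the partner path, since $(\alpha,j)$ is not copied. So the final indicator does not change.

Third, no memory at another time or in another path ends with $u_i$, for the same reason. The product is therefore affine in $g(\cdot|vu_i)$, with $\mathcal G_{u_i}$-measurable coefficients. By (2.1), replacing $g(\cdot|vu_i)$ by $g(\cdot|u_i)$ preserves its expectation. Making these replacements one at a time proves the claim.

Consequently, only those families of paths contribute in which every block of length at least $h_0$ is copied.

*Counting.* Fix the kernel, the sets $S^\alpha$, and the place of a copy of each such block. There are at most $(18rT)^{2rq}$ choices of sets and places. Replace $H_w^0$ by $P$, which can only increase the weights. The paths are now generated one symbol at a time, with conditional probabilities at most $\kappa$.

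Form a graph on the positions of $x$, of $w$ and of the paths, by joining each of the $2rm$ block positions to the corresponding position in its copy. Put the positions of $x$ and $w$ first, and the others in their order of generation.

Every block position lies in a component of size at least two. Hence at least $rm$ path positions are not first in their component. The symbol at each of these is prescribed by an earlier symbol, so the total weight is at most $\kappa^{rm}$. ∎

A *program* is a finite sequence of letters from $\{U,V,H_w\}$. We use the same notation for the product of its letters.

Suppose that $w$ is sparse and that a program $K$ of length $T$ has $\nu$ letters $H_w$. A path from $x$ has nonzero weight only if it contains $\nu$ prescribed occurrences of $w$. These cover at least $\nu|w|/2$ positions, at most $|x|$ of which lie in $x$. Whenever such a path exists, we get
$$R_w^\nu\le\kappa^{-(T+|x|)/8}, \tag{3.1}$$
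and this remains true if erasures are inserted. We also get
$$K1(x)\le R_w^\nu\kappa^{\nu|w|/2-|x|}\le\kappa^{-|x|}. \tag{3.2}$$
If $w$ is not sparse, (3.1) and the bound $K1(x)\le\kappa^{-|x|}$ are trivial.

Put $t_j=j(j+1)/2$. Let $k\ge1$, $s\ge k$ and $i\ge0$. Given a program of length $s+i$, insert $I-\Pi_k$ after step $s$, and insert $I-\Pi_j$ after step $s+t_j$ for every $j\ge1$ with $t_j<i$. Call the result $\Psi$, and define
$$Y_{k,i}(x,\varphi)=\sup\|\delta_x\Psi\|_\varphi .$$
The supremum is over all $w$, all $s\ge k$ and all programs. Define $Y^0_{k,i}$ in the same way, using only programs without $H_w$.

**Lemma 3.2.** *There are $c_0,C_0>0$, depending only on $d,\rho,h_0$, such that*
$$\|Y_{k,i}(x,\varphi)\|_{L^2(\mathbf P)}\le C_0\kappa^{-|x|}e^{-c_0(k+i)},\qquad \|Y^0_{k,i}(x,\varphi)\|_{L^2(\mathbf P)}\le C_0e^{-c_0(k+i)}.$$

*Proof.* Going backwards from time $s-k$, mark consecutive blocks of lengths $1,2,\dots,J$, where $J\ge0$ is maximal with $t_J\le s-k$. At most $J$ initial steps are left over. At the right end of the block of length $j$, write $I=\Pi_j+(I-\Pi_j)$, and decompose $\Psi$ according to the smallest $j$ at which $\Pi_j$ is chosen.

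If this index is $j+1$, the part of the product up to that erasure maps $\delta_x$ to a positive measure on $A^{j+1}$. Its mass is at most $\kappa^{-|x|}$, by (3.2). The rest of the product has $j$ backward blocks, the central block of length $k$, and the forward blocks, each carrying a factor $I-\Pi$. If no $\Pi_j$ is chosen, the product starts from $x$ and has $J$ such backward blocks.

Let $S_j$ be the maximum of $\|\delta_u\Psi'\|_\varphi$ over $u\in A^{j+1}\cup\{x\}$ and over all products $\Psi'$ of this form with $j$ backward blocks, at most $j$ leftover steps, and $H_w^0$ in place of $H_w$. Their lengths are at most
$$T_j=j+t_j+k+i\ge j+1.$$
By (3.1),
$$Y_{k,i}\le\kappa^{-|x|}\sum_{j\ge0}\kappa^{-T_j/4}S_j,\qquad Y_{k,i}^0\le\sum_{j\ge0}S_j. \tag{3.3}$$

The maximum defining $S_j$ can be taken over a nonrandom family of at most $C_1^{T_j}$ cases, with $C_1$ depending only on $d$. Only the choice of $w$ needs an explanation. For a product of length $T$, there are at most $2d^T$ strings with $|w|\le T$. A longer string can match a memory only before the first erasure. Its effect is determined by its last $T$ symbols and by the set of $l\le T$ for which $u$ ends with its first $|w|-l$ symbols. This gives at most $(2d)^T$ further cases.

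In each case Lemma 3.1 applies with $q\le C\sqrt{T_j}$ and $m\ge T_j-C\sqrt{T_j}$, where $C$ depends only on $h_0$. Fix $r$ with $C_1^{1/2r}\le\kappa^{-1/12}$. Bounding the $2r$-th power of a maximum by a sum, we obtain
$$\|S_j\|_{L^{2r}(\mathbf P)}\le\kappa^{-T_j/12}(18rT_j)^{C\sqrt{T_j}}\kappa^{(T_j-C\sqrt{T_j})/2}\le C'\kappa^{T_j/3}.$$
Substitution in (3.3) proves the lemma with $e^{-c_0}=\kappa^{1/12}$. ∎

*Proof of Theorem 2.4.*

*Step 1: the event $\Omega$.* Let $D=2d/\kappa$, and let $\mathfrak B$ be the Banach space of complex functions on $A^*$ with norm $\|F\|=\sup_uD^{-|u|}|F(u)|$. Define
$$\xi(x)=2\sum_{j\ge1}e^{c_0t_j/2}(2d^j)^{1/2}D^j\,Y_{k,t_j}(x,\varphi_j).$$
Since $t_j$ grows quadratically, Lemma 3.2 gives $\|\xi(x)\|_{L^2}\le C\kappa^{-|x|}e^{-c_0k}$, with $C$ independent of $k$. Moreover, $\sum_u(D\kappa)^{-|u|}=2$. We can therefore fix $k$ so that
$$\Omega=\Big\{\sum_uD^{-|u|}\xi(u)\le\tfrac12\Big\}$$
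has probability at least $1-\varepsilon/2$. From now on, constants may depend on $k$. Put
$$\chi(x,\varphi)=\kappa^{-|x|}+\xi(x)+\sum_{i\ge0}e^{c_0i/2}Y_{k,i}(x,\varphi),\qquad \bar\chi(\varphi)=\sum_uD^{-|u|}\chi(u,\varphi).$$
Their $L^2$ norms are at most $C\kappa^{-|x|}$ and $C$, respectively. We may ignore the null set on which one of them is infinite.

*Step 2: a renewal equation.* Let
$$Q=P+yH_w=\rho U+(1-\rho)V+yH_w,\qquad G=\sum_{n\ge0}z^nQ^n,\qquad F_0=f\circ\varphi,\qquad \alpha=\delta_xP^s.$$
The expectation in (2.6) is $\alpha Q^nF_0$. Give each program the coefficient
$$\gamma(K)=z^{|K|}\rho^{\#U}(1-\rho)^{\#V}y^{\#H_w}.$$
Let $\mathcal A$ be the sum of $\gamma(K)K$ over the programs that end at the moment they first complete $k$ consecutive letters $U$. Let $\mathcal B$ be the corresponding sum over the programs with no such run, including the empty program. For small $|z|$, all the series in this step converge as operators on bounded functions, and
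$$G=\mathcal B+\mathcal AG.$$

Let $\mu$ be the uniform law on $A^k$, and put $a=\mathcal A1$. Every program in $\mathcal A$ ends with $U^k$, so $\mathcal A\Pi_kF=\mu(F)a$.

Let $\Theta_i$ be $Q^i$ with $I-\Pi_j$ inserted after step $t_j$ whenever $j\ge1$ and $t_j<i$. Decomposing at the first erasure gives
$$G=\sum_{i\ge0}z^i\Theta_i+\sum_{j\ge1}z^{t_j}\Theta_{t_j}\Pi_j(G-I).$$
Inserting this into $G=\mathcal B+\mathcal A\Pi_kG+\mathcal A(I-\Pi_k)G$, we get
$$GF_0=WF_0+\mu(GF_0)\,a+ZGF_0, \tag{3.4}$$
where
$$Z=\sum_{j\ge1}z^{t_j}\mathcal A(I-\Pi_k)\Theta_{t_j}\Pi_j,\qquad W=\mathcal B-Z+\sum_{i\ge0}z^i\mathcal A(I-\Pi_k)\Theta_i.$$

*Step 3: analytic continuation.* Let $\sigma$ be the waiting time for $k$ consecutive successes in Bernoulli trials of parameter $\rho$, and put $\lambda=|z|(1+2|y|)$. The absolute coefficients of the programs of length $l$ sum to at most $\mathrm{Prob}(\sigma=l)\lambda^l$ in $\mathcal A$, and to at most $\mathrm{Prob}(\sigma>l)\lambda^l$ in $\mathcal B$.

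Since $\sigma$ has an exponential tail, there is $\eta_0>0$ with the following property. For $|z|\le1+\eta_0$ and $|y|\le\eta_0$, the two total sums are at most $2$ and $C$, respectively, and $\lambda\le e^{c_0/2}$.

The operator $P^s$ is a convex combination of programs. Hence (3.2), the definition of $Y$ and the Cauchy–Schwarz inequality give, on this polydisc,
$$|\alpha a|\le2\kappa^{-|x|},\qquad|\alpha ZF|\le\xi(x)\|F\|,\qquad|\alpha WF_0|\le C\chi(x,\varphi)\|f\|_2. \tag{3.5}$$
These bounds also hold for the sums of the absolute values of the terms.

Take $s=0$ and let $x$ vary. On $\Omega$, we see that $a$ and $WF_0$ are analytic in $(z,y)$ with values in $\mathfrak B$, that $Z$ is analytic with values in the operators on $\mathfrak B$, and that
$$\|a\|\le2,\qquad\|Z\|\le\tfrac12,\qquad\|WF_0\|\le C\bar\chi(\varphi)\|f\|_2.$$
Set
$$\Phi=\mu\big((I-Z)^{-1}a\big),\qquad J=\mu\big((I-Z)^{-1}WF_0\big).$$
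Then $|\Phi|\le4D^k$. Solving (3.4) gives
$$(1-\Phi)\mu(GF_0)=J,\qquad(1-\Phi)GF_0=(I-Z)^{-1}\big[(1-\Phi)WF_0+Ja\big].$$
Substitute these expressions on the right side of (3.4) and apply $\alpha$. The result is $\alpha GF_0=L/(1-\Phi)$, with
$$L=(1-\Phi)\alpha WF_0+J\,\alpha a+\alpha Z(I-Z)^{-1}\big[(1-\Phi)WF_0+Ja\big]. \tag{3.6}$$
By (3.5), $L$ is analytic on the polydisc, and $|L|\le C\chi(x,\varphi)\bar\chi(\varphi)\|f\|_2$.

*Step 4: the pole.* At $y=0$, every $\Theta_i1$ is constant, so $Z1=0$. Also $a$ is the constant $a_0(z)=\sum_l\mathrm{Prob}(\sigma=l)z^l$. Therefore
$$\Phi(z,0)=a_0(z),$$
which does not depend on the kernel.

Both $k$ and $k+1$ are possible values of $\sigma$. Thus the only zero of $1-a_0$ in the closed unit disc is the simple zero $z=1$. Choose $1<r_0<\min(1+\eta_0,\frac32)$ so that it is also the only zero in $|z|\le r_0$.

By Schwarz's lemma, $|\Phi(z,y)-a_0(z)|\le C|y|$. So there is $\eta>0$ such that, for $|y|\le\eta$, the function $1-\Phi$ is bounded away from zero on the circles
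$$|z|=r_0\qquad\text{and}\qquad|z-1|=(r_0-1)/2.$$
By Rouché's theorem, each circle encloses exactly one zero $z_w(y)$. This zero is analytic in $y$, and is real for real $y$ by uniqueness.

Cauchy's formula for the $n$-th coefficient of $L/(1-\Phi)$, moved to the larger circle, now gives (2.6) with
$$b(y)=-z_w(y)^{-1}\operatorname*{Res}_{z=z_w(y)}\frac L{1-\Phi},\qquad M(x,\varphi)=C\chi(x,\varphi)\bar\chi(\varphi).$$
Integration on the smaller circle bounds $b$ and shows that it is analytic. The bound on $\mathbf EM$ follows from the Cauchy–Schwarz inequality.

At $(z,y)=(1,0)$, formula (3.6) reduces to $L=J$. Hence $b(0)$ does not depend on $x$ or $s$. Finally, when $y=0$ no letter $H_w$ occurs. In (3.5) we may then use $Y^0$ in place of $Y$ and $1$ in place of $\kappa^{-|x|}$, which gives $M^0$. ∎

## 4. Proof of the main theorem

Apply Theorem 2.4 with $y=0$, $x=\emptyset$, $\varphi=\varphi_{|v|}$ and $f=\mathbf 1_{\{v\}}$. Almost surely on $\Omega$, the limits
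$$p(v)=\lim_n\mathbb P_\emptyset(X_{n-|v|+1}^n=v)$$
exist for all $v$. They are consistent under extension on either side, so they define a stationary law $\mathbb P$, and $p(v)\ge\rho^{|v|}$. Since $\varepsilon$ is arbitrary, this proves the first assertion of (i).

By Markov's inequality, there is an event $\Omega'\subset\Omega$ of probability at least $1-\varepsilon$ on which $M(\emptyset,\varphi_0)\le C$. We work on $\Omega'$ and use (2.6) with $x=\emptyset$ and $f\circ\varphi_0=1$.

For $s=0$ we have $b(0)=1$ and $|b|\le C$. After decreasing $\eta$, we may thus assume that $b$ has no zero on $|y|\le\eta$, for every $w$. Define
$$\Gamma_w(\zeta)=-\log z_w(\zeta/R_w),\qquad|\zeta|\le\eta R_w.$$
This function is analytic, with $\Gamma_w(0)=0$ and $|\Gamma_w|\le1$. By (2.6),
$$\operatorname{Re}\Gamma_w(\zeta)=\lim_n\frac1n\log\big|\mathbb E_\emptyset(1+\zeta)^{N_{0,n}(w)}\big|. \tag{4.1}$$
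Differentiating the expansion at zero, with Cauchy's estimate for the remainder, gives $\mathbb E_\emptyset N_{0,n}(w)=n\Gamma_w'(0)+O(1)$. Hence $\Gamma_w'(0)=p(w)$. Letting $s\to\infty$ in (2.6) gives
$$\mathbb E(1+\zeta)^{N_n(w)}\le Ce^{n\Gamma_w(\zeta)},\qquad-\eta\le\zeta\le\eta. \tag{4.2}$$

The next lemma shows that $\Gamma_w$ has size $p(w)$. This is the purpose of the large radius $R_w$.

**Lemma 4.1.** *There are $\lambda_0,C>0$ such that, on $\Omega'$, for all nonempty $w$ and all real $|\lambda|\le\lambda_0$,*
$$\Gamma_w(e^\lambda-1)\le p(w)(\lambda+C\lambda^2).$$

*Proof.* We first show that
$$\Gamma_w(\eta)\le Cp(w)\qquad\text{for sparse }w. \tag{4.3}$$
If $R_w<2$, then $|w|$ is bounded, and this follows from $|\Gamma_w|\le1$. Suppose that $R_w\ge2$. By (4.1) and Jensen's inequality,
$$p(w)\log(1+\zeta)\le\Gamma_w(\zeta)\le0\qquad\text{on }[-\eta,0],$$
so $|\Gamma_w|\le p(w)$ on that interval.

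Fix an integer $m$ with $\kappa^{m/16}\le\rho$. On $|\zeta|\le\eta$, the Taylor polynomial of degree $m$ approximates $\Gamma_w$ to within
$$\sum_{j>m}R_w^{-j}\le R_w^{-m}\le\rho^{|w|}\le p(w).$$
This polynomial is bounded by $2p(w)$ on $[-\eta,0]$. All norms on the polynomials of degree at most $m$ are equivalent, so its value at $\eta$ is at most $Cp(w)$. This proves (4.3).

Now let $w$ be any string of length $l\ge1$. Some extension $wb$ is sparse. Otherwise, take $b\ne b'$, and periods $q,q'\le l/2$ of $wb$ and $wb'$. Both are periods of $w$, and so
$$b=w_{l+1-q}=w_{l+1-q-q'}=w_{l+1-q'}=b',$$
a contradiction.

Choose $\zeta_0\in(0,\eta]$ with $(1+\zeta_0)^2\big(1-\frac{\rho\eta}{1+\eta}\big)\le1$. Each occurrence of $w$ is followed by $b$ with conditional probability at least $\rho$. Therefore
$$(1+\zeta_0)^{2N_{0,n-1}(w)}(1+\eta)^{-N_{0,n}(wb)}$$
is a supermartingale under $\mathbb P_\emptyset$, with mean at most 1. The Cauchy–Schwarz inequality, (4.1) and (4.3) yield, for complex $|\zeta|\le\zeta_0$,
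$$\operatorname{Re}\Gamma_w(\zeta)\le\Gamma_w(\zeta_0)\le\tfrac12\Gamma_{wb}(\eta)\le Cp(w).$$
By the Borel–Carathéodory inequality, the $j$-th Taylor coefficient of $\Gamma_w$ has modulus at most $2Cp(w)\zeta_0^{-j}$. Thus $|\Gamma_w(\zeta)-p(w)\zeta|\le C'p(w)|\zeta|^2$ for $|\zeta|\le\zeta_0/2$. Take $\zeta=e^\lambda-1$. ∎

*Proof of Theorem 2.1(ii).* By (4.2) and Lemma 4.1,
$$\mathbb Ee^{\lambda(N_n(w)-np(w))}\le Ce^{Cnp(w)\lambda^2},\qquad|\lambda|\le\lambda_0.$$
Apply Markov's inequality with $\lambda=\pm c't/(np(w)+t)$, where $c'=\min(\lambda_0,1/(2C))$. ∎

*End of the proof of Theorem 2.1(i).* Let $g$ be convergent. Fix $u$ and $a$, and let $F$ be the indicator of ending with $ua$. For $s\ge k>|u|$,
$$|\delta_\emptyset P^s(I-\Pi_k)PF|\le Y_{k,1}(\emptyset,\varphi_{|u|+1}).$$
Letting $s\to\infty$, we obtain
$$\Big|p(ua)-\mathbb E\big[\mathbf 1\{X_{-|u|}^{-1}=u\}\,g(a|X_{-k}^{-1})\big]\Big|\le Y_{k,1}(\emptyset,\varphi_{|u|+1}).$$
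By Lemma 3.2, the right side tends to zero almost surely as $k\to\infty$. Bounded convergence shows that $\mathbb P$ is compatible with $g$.

Let $\mathbb P'$ be any compatible stationary law, with word probabilities $p'$. Let $\mathcal K_n$ be the relative entropy of the law of $X_1^n$ under $\mathbb P'$ with respect to its law under $\mathbb P_\emptyset$. The chain rule, convexity and stationarity give
$$\mathcal K_n\le\sum_{i=0}^{n-1}\mathbb E'\,\mathrm{KL}\big(g(\cdot|X_{-\infty}^{-1})\,\big\|\,g(\cdot|X_{-i}^{-1})\big).$$
The integrands are bounded by $\log(1/\rho)$ and tend to zero, so $\mathcal K_n=o(n)$. The entropy inequality states that
$$\lambda\,\mathbb E'N_{0,n}(w)\le\mathcal K_n+\log\mathbb E_\emptyset e^{\lambda N_{0,n}(w)},$$
where occurrences are counted inside $X_1^n$. On $\Omega'$, division by $n$, (4.1) and Lemma 4.1 give
$$\lambda p'(w)\le\lambda p(w)+C\lambda^2$$
for small $\lambda$ of either sign. Hence $p'=p$. The event $\Omega'$ does not depend on $\mathbb P'$, and $\varepsilon$ is arbitrary, so uniqueness holds almost surely. ∎

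*Proof of Theorem 2.1(iii).* We may assume that $|\tau|\ge2$. The tree has fewer than $|\tau|$ internal nodes, each of length less than $|\tau|$. Every substring of an internal node is a prefix of an internal node, so there are at most $|\tau|^2$ such substrings.

Let $\varphi$ be the suffix rule given by all the other strings. Each of its values is one of these substrings, possibly preceded by one letter. So $\varphi$ takes at most $(d+1)|\tau|^2$ values.

If $v$ is not a substring of an internal node, every continuation of $v$ has a suffix in $\tau$. Thus $\mathbb P_x=\mathbb P_{\varphi(x)}$, also for infinite pasts $x$. Define $f(v)=\mathbb P_v(X_1^\infty\in B)$ on the range of $\varphi$, and $f=0$ elsewhere. Then $\|f\|_2\le C|\tau|$.

With probability at least $1-\varepsilon$, the event $\Omega$ occurs and $M^0(v,\varphi)\le C|\tau|^2$ for every $v$ in that range. Theorem 2.4 with $y=0$ then gives
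$$|\mathbb P_x(X_{n+1}^\infty\in B)-b(0)|\le C|\tau|^3r_0^{-n}$$
for all $x,n,B$. Integrating over a stationary past and letting $n\to\infty$ identifies $b(0)$ with $\mathbb P(X_1^\infty\in B)$. The left side is at most 1, so taking cube roots gives (2.3). Applied to blocks of length equal to the height of $\tau$, this bounds the powers of the transition matrix, and hence its eigenvalues. ∎

*Proof of Corollary 2.2.* Put $t=\eta np(w)/(8d)$. If $t<1$, then (2.4) holds after enlarging $C$. Suppose that $t\ge1$.

By (2.2), outside an event of probability at most $Ce^{-cnp(w)\eta^2}$, we have $|N_n(wb)-np(wb)|\le t$ for all $b$. The numerator and denominator of $\hat p_n(a|w)$ then differ from $np(wa)$ and $np(w)$ by at most $2t$ and $2dt$. Since $\hat p_n\le1$,
$$|\hat p_n(a|w)-p(a|w)|\le\frac{2(d+1)t}{np(w)}\le\frac\eta2.$$
This proves (2.4).

If these estimates hold for all $|w|\le\ell$, then $|\Delta_n(w)-\Delta(w)|\le\eta$ for all $|w|<\ell$, which gives (2.5).

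Finally, $\Delta$ vanishes on the contexts and their extensions. Every internal node is a suffix of one whose children are all leaves. Hence $\tau(\ell,\delta')=\tau$ for $0\le\delta'<\Delta_{\min}$. ∎

*Proof of Corollary 2.3.* The kernels of Examples A and B are convergent and satisfy both assumptions. Apply Theorem 2.1(i). ∎

We close with the limits of these results. The constants are uniform, but we have not made them numerically useful. The theorem describes most kernels of a random model, and gives no test for deciding whether a given kernel is among them. Positivity is used both in the counting argument and in the splitting, so untruncated Dirichlet laws for the transition probabilities are not covered.
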